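# The Fastest Members of a Class of Stationary Iterative Methods for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved that every convergent splitting of the positive definite (1,1)-block of a saddle point system, combined with a short scalar multiplier step, gives a convergent iteration. We ask how fast the best such iteration is when the splitting and the step may depend on the problem. With $n$ variables and $m<n$ independent constraints, some member of the class reaches the exact solution in

$$\nu=\left\lfloor \frac{n}{n-m+1}\right\rfloor+\left\lceil \frac{n}{n-m+1}\right\rceil$$

iterations, and this number is optimal in the worst case. For symmetric splittings we also find the least spectral radius at every step length. We further show that the best symmetric splitting needs, in the worst case, on the order of $\min\{\nu,\sqrt{\kappa\ell}\}$ iterations to reduce the error by the factor $e^{-\ell}$. Here $\kappa$ is the condition number of the Schur complement, $m\ge2$, and $\max\{1,\log\kappa\}\le\ell\le\kappa$. The optimally tuned generalized SOR method needs on the order of $\sqrt\kappa\,\ell$. Our splittings use spectral data of the Schur complement, so the results describe the limits of the class and do not give a cheap algorithm.

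**Keywords.** Saddle point problem, splitting, inexact Uzawa method, symmetric Gauss-Seidel, finite termination, optimal convergence rate.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, and let $B\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. We study the quadratic program

$$\min\ \tfrac12x^TAx-b^Tx\quad\text{s.t.}\quad Bx=c, \tag{1}$$

assuming that $A$ is positive definite on the null space of $B$. Then

$$H:=\alpha A+B^TB\succ0$$

for all small $\alpha>0$, and one such $\alpha$ is fixed throughout. The solution of (1) and its rescaled multiplier satisfy

$$\begin{pmatrix}H&-B^T\\ B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}\alpha b+B^Tc\\ c\end{pmatrix}. \tag{2}$$

Zhang [1] attached to each splitting $H=L-R$ the iteration

$$Lx^{k+1}=Rx^k+B^T(y^k+c)+\alpha b,\qquad y^{k+1}=y^k-\tau(Bx^{k+1}-c). \tag{3}$$

He proved that, if the splitting is convergent, then (3) converges for all sufficiently small $\tau>0$. He called these methods the {L,R}-class.

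The exact choice $L=H$ gives the method of multipliers, and other splittings are usually regarded as cheaper approximations to it. Its speed is limited by the conditioning of the Schur complement $S=BH^{-1}B^T$. The usual remedy is to replace the scalar $\tau$ by a preconditioner. Since Zhang's theorem treats all convergent splittings as one class, it suggests a different question:

> If the multiplier step remains a scalar, how fast is the fastest member of the class?

We show that the class always contains a direct method, and we determine its exact worst-case number of iterations. For symmetric splittings, we also determine the best asymptotic rate at each $\tau$ and, over the range of accuracies given in the abstract, the order of the iteration count.

### 1.1 Notation

We write $d=n-m$. The eigenvalues of $S$ are $s_1\le\dots\le s_m$, and $\kappa=s_m/s_1$. The spectral radius of a matrix is $\rho(\cdot)$. Errors are measured in the norm

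$$\|(x,y)\|=(x^THx+y^TSy)^{1/2}, \tag{4}$$

and the norm of an iteration matrix is the induced one. Other norms are Euclidean, except for the Frobenius norm $\|\cdot\|_F$. A superscript $+$ denotes the next iterate.

## 2 The Class and Its Known Rates

### 2.1 Members

A *member* is a splitting $H=L-R$ with $L$ nonsingular and $\rho(L^{-1}R)<1$. The definition in [1] also permits the eigenvalue $1$, which cannot occur because $I-L^{-1}R=L^{-1}H$ is nonsingular.

A member is *symmetric* if $L=L^T$. Every $R\succeq0$ defines a symmetric member, which we call *proximal*. For such a member, the primal step in (3) minimizes the augmented Lagrangian plus $\frac12(x-x^k)^TR(x-x^k)$.

For example, let $H=I+N+N^T$ with $N$ strictly lower triangular. Its symmetric Gauss-Seidel splitting

$$L=(I+N)(I+N^T),\qquad R=NN^T \tag{5}$$

is proximal. The proximal view of this splitting is developed in [8].

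### 2.2 Measures of speed

The errors in (3) are propagated by

$$M=M(\tau)=\begin{pmatrix}L&0\\ \tau B&I\end{pmatrix}^{-1}\begin{pmatrix}R&B^T\\0&I\end{pmatrix}. \tag{6}$$

If $M^k=0$, the iteration reaches the exact solution in $k$ steps from every initial point. For $0<\varepsilon<1$, let $k_\varepsilon(M)$ be the least $k$ such that $\|M^j\|\le\varepsilon$ for all $j\ge k$. We put $k_\varepsilon(M)=\infty$ if there is no such $k$.

### 2.3 The multiplier and generalized SOR methods

For $L=H$, the best step gives $\rho(M)=(\kappa-1)/(\kappa+1)$. The splittings $L=H/\omega$ give the generalized SOR (GSOR) method, whose optimal rate was found by Bai, Parlett and Wang [2].

**Proposition 1** ([2]). *For $L=H/\omega$, the minimum of $\rho(M(\tau))$ over $\omega,\tau>0$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

Since $\|M^k\|\ge\rho(M)^k$, GSOR needs at least $\frac12(\sqrt\kappa-1)\log(1/\varepsilon)$ iterations. For general symmetric $L$, the analyses of inexact Uzawa methods in [3, 4] bound the rate in terms of the quality of the two block approximations.

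Finite termination is known when $L=H$ and $\tau$ is replaced by $S^{-1}$ [5, 6]. When one diagonal block is inverted exactly, a good Schur complement preconditioner is also necessary for fast convergence [7].

## 3 The Fastest Members

Set

$$p_-=\left\lfloor\frac n{d+1}\right\rfloor,\qquad p_+=\left\lceil\frac n{d+1}\right\rceil,\qquad \nu=p_-+p_+.$$

**Theorem 1.** *Let $1\le m<n$.*

*(a) For every problem (1), there are a proximal member and a step $\tau>0$ such that $M(\tau)^\nu=0$. In a suitable basis of $\mathbb R^n$, this member is the symmetric Gauss-Seidel splitting (5).*

*(b) There is a problem with $A\succeq0$ on which $M(\tau)^{\nu-1}\ne0$ for every member, symmetric or not, and every $\tau>0$.*

In particular, three iterations suffice whenever $n\ge2m-1$, however ill-conditioned $S$ is. At the other extreme, $\nu=n$ when $m=n-1$.

The next result holds for each individual problem and each prescribed step length.

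**Theorem 2.** *Let $\bar\tau=\operatorname{tr}(S^{-1})/m$. For every $\tau>0$,*

$$\min_{\text{symmetric members}}\rho(M(\tau))=\max\left\{0,\ \frac{\bar\tau-\tau}{\bar\tau+\tau}\right\},$$

*and a proximal member attains the minimum.*

Thus the best rate depends on the harmonic mean of the eigenvalues of $S$. For example, take $S=\operatorname{diag}(1/\kappa,1,\dots,1)$ and $\tau=1$. The multiplier method has rate $1-1/\kappa$, whereas the best proximal term gives $(\kappa-1)/(2m+\kappa-1)$.

A small spectral radius can hide a long initial phase, and $\nu$ can be large. The last theorem measures progress in the fixed norm (4).

**Theorem 3.** *Let $2\le m<n$, $\max\{1,\log\kappa\}\le\ell\le\kappa$, and $\varepsilon=e^{-\ell}$.*

*(a) For every problem whose Schur complement has condition number $\kappa$, some proximal member and some step satisfy*

$$k_\varepsilon(M)\le\min\{\nu,\ 240\sqrt{\kappa\ell}\}.$$

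*(b) There is such a problem, with $A\succeq0$, on which every symmetric member and every step satisfy*

$$k_\varepsilon(M)\ge\tfrac18\min\{\nu,\ \sqrt{\kappa\ell}\}.$$

In every dimension, this improves the order of the GSOR iteration count by a factor of at least $\sqrt\ell$. We have not tried to optimize the constants.

## 4 Technical Results and Proofs

From now on, $x$ and $y$ denote errors. A nonsingular change of $x$ and an orthogonal change of $y$ act on $H,L,R$ by congruence and on $M$ by similarity. They preserve the types of members, the spectrum of $S$, and the norm (4). Using a singular value decomposition of $BH^{-1/2}$, we may therefore assume that

$$H=I,\qquad B=S^{1/2}E^T,\qquad S=\operatorname{diag}(s_1,\dots,s_m),\qquad E=\begin{pmatrix}I_m\\0\end{pmatrix}.$$

Write $x=(x_1,x_2)\in\mathbb R^m\times\mathbb R^d$, and put $v=S^{1/2}y$ and $C=(\tau S)^{-1}$. Then (4) is the Euclidean norm of $(x,v)$, and the iteration is

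$$(I+R)x^+=Rx+Ev,\qquad v^+=v-C^{-1}E^Tx^+. \tag{7}$$

**Lemma 1.** *For every splitting with $L$ nonsingular,*

$$\det(I-M)=\det(\tau S)\det(I-L^{-1}R)\ne0. \tag{8}$$

*In the coordinates $(x_1,x_2,v)$, the matrix $W=(I-M)^{-1}M$ is*

$$W=\begin{pmatrix}0&0&C\\ R_{21}&R_{22}&0\\ -R_{11}&-R_{12}&C-I\end{pmatrix}. \tag{9}$$

*For every $z\in\mathbb C$, the kernel of $W-zI$ has the same dimension as the kernel of*

$$Q(z)=R-zI+z(z+1)EC^{-1}E^T.$$

*Proof.* Write (6) as $M=\mathcal L^{-1}\mathcal R$, and put

$$\mathcal A=\mathcal L-\mathcal R=\begin{pmatrix}H&-B^T\\ \tau B&0\end{pmatrix}.$$

Then $I-M=\mathcal L^{-1}\mathcal A$, with $\det\mathcal L=\det L$ and $\det\mathcal A=\det H\det(\tau S)$. This gives (8).

Next, $W=\mathcal A^{-1}\mathcal R$. Hence $(x',v')=W(x,v)$ is determined by

$$x'-Ev'=Rx+Ev,\qquad E^Tx'=Cv,$$

which gives (9). Substituting $(x',v')=z(x,v)$ yields $v=zC^{-1}E^Tx$ and $Q(z)x=0$, and conversely. $\square$

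The next lemma provides all our fast members.

**Lemma 2.** *Let $F\in\mathbb R^{m\times d}$ and $X\in\mathbb R^{m\times m}$ satisfy*

$$X+X^T=C+FF^T-I. \tag{10}$$

*Introduce the coordinates $\xi=C^{-1/2}x_1$ and $\chi=x_2-F^T\xi$. Define a proximal member by*

$$x^TRx=\|X^T\xi+F\chi\|^2.$$

*Then $Y=(I+X)^{-1}X$ exists and $\|Y\|<1$. With $w=C^{1/2}v-X^T\xi-F\chi$, the iteration becomes*

$$\begin{aligned}
w^+&=Yw,\\
\chi^+&=-F^T(I-Y)w,\\
\xi^+&=Y^T\xi+(I-Y^T)\big[(I-Y)w+F(\chi-\chi^+)\big].
\end{aligned} \tag{11}$$

*If $X^p=0$ with $p\ge1$, then $M^{2p+1}=0$. If also $F=0$, then $M^{2p}=0$.*

*Proof.* By (10),

$$(I+X)(I+X)^T-XX^T=C+FF^T\succ0.$$

Hence $I+X$ is nonsingular and $YY^T\prec I$.

In the coordinates $(\xi,\chi)$,

$$H=\begin{pmatrix}I+X+X^T&F\\F^T&I\end{pmatrix},\qquad R=\begin{pmatrix}X\\F^T\end{pmatrix}\begin{pmatrix}X^T&F\end{pmatrix}. \tag{12}$$

Put $u=C^{1/2}v$. In these coordinates, (7) reads

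$$Hx^++R(x^+-x)=(u,0),\qquad u^+=u-\xi^+.$$

Let $h=X^T\xi+F\chi$, so that $w=u-h$, and set

$$\delta:=w-w^+=\xi^++h^+-h. \tag{13}$$

The two block rows of the primal equation are

$$\xi^++h^++X\delta=u,\qquad \chi^++F^T\delta=0.$$

The first says that $w^+=X\delta=X(w-w^+)$. Thus $w^+=Yw$ and $\delta=(I-Y)w$. The second then gives the formula for $\chi^+$. Solving (13) for $\xi^+$, with $(I+X^T)^{-1}=I-Y^T$, completes (11).

Suppose that $X^p=0$, so that $Y^p=0$. Then $w^k=0$ for $k\ge p$ and $\chi^k=0$ for $k\ge p+1$. It follows that $\xi^{k+1}=Y^T\xi^k$ for $k\ge p+1$, and hence $\xi^{2p+1}=0$. If $F=0$, this homogeneous recursion starts at $k=p$. $\square$

The following is a form of the classical constant-diagonal theorem; see [9].

**Lemma 3.** *Every real symmetric $p\times p$ matrix $Z$ can be written as $X+X^T$, where $X$ is lower triangular in some orthonormal basis, all its eigenvalues equal $\operatorname{tr}Z/(2p)$, and $\|X\|\le\|Z\|_F/\sqrt2$.*

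*Proof.* Some unit vector has Rayleigh quotient $\operatorname{tr}Z/p$. The compression of $Z$ to its orthogonal complement has the same mean eigenvalue. By induction, $Z$ has constant diagonal in an orthonormal basis. In that basis, let $X$ be the strictly lower part of $Z$ plus half of its diagonal. Then $\|X\|_F^2\le\frac12\|Z\|_F^2$. $\square$

Sharp versions of the next estimate are due to Pták and Young [10]. A rough one is enough here.

**Lemma 4.** *If $\|Y\|\le1$ and $(Y-\lambda I)^p=0$ with $-1<\lambda<1$, then*

$$\|Y^k\|\le2^p\,e^{-k(1-|\lambda|)/3}\qquad(k\ge0).$$

*Proof.* Let $V=(Y-\lambda I)(I-\lambda Y)^{-1}$. Then $V^p=0$, and $\|V\|\le1$ because

$$\|(I-\lambda Y)u\|^2-\|(Y-\lambda I)u\|^2=(1-\lambda^2)(\|u\|^2-\|Yu\|^2)\ge0.$$

We have $Y=\varphi(V)$ with $\varphi(z)=(z+\lambda)/(1+\lambda z)$. On $|z|=\frac12$,

$$|\varphi(z)|\le\frac{1+2|\lambda|}{2+|\lambda|}\le1-\frac{1-|\lambda|}3.$$

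By Cauchy's estimate, the $j$th Taylor coefficient of $\varphi^k$ has modulus at most $2^je^{-k(1-|\lambda|)/3}$. Sum over $j<p$. $\square$

**Lemma 5.** *If a symmetric member satisfies $\|M^k\|\le\frac12$ and $\|M^{k+1}\|\le\frac12$, then $2(k+1)\tau s_1\ge1$.*

*Proof.* Define

$$\Phi(x,y)=\|y\|^2+\tau y^TBx+\tfrac\tau2x^T(L+R)x.$$

The multiplier update gives

$$\Phi(x^+,y^+)=\|y\|^2-\tau y^TBx^++\tfrac\tau2(x^+)^T(L+R)x^+,$$

and the primal update gives

$$2B^Ty=H(x^++x)+(L+R)(x^+-x).$$

Since $L+R$ is symmetric, it follows that

$$\Phi(x,y)-\Phi(x^+,y^+)=\tfrac\tau2\|x+x^+\|^2,$$

where we used $H=I$.

Start from $x^0=0$ and $y^0=e_1$, the first coordinate vector. The iterates tend to zero because $\|M^k\|<1$. Hence $\sum_{j\ge0}\|x^j+x^{j+1}\|^2=2/\tau$. Also $|e_1^Ty^j|\le\|M^j\|$. Summing the multiplier updates and applying the Cauchy–Schwarz inequality, we obtain

$$1\le2-e_1^Ty^k-e_1^Ty^{k+1}=\tau\sum_{j=0}^ke_1^TB(x^j+x^{j+1})\le\sqrt{2(k+1)\tau s_1}.\qquad\square$$

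The lower bounds in Theorems 1 and 3 use the test problems

$$H=I,\qquad S=\operatorname{diag}(s,1,\dots,1),\qquad0<s\le1. \tag{14}$$

They arise from (1) with $A=(I-B^TB)/\alpha\succeq0$. For these problems we put

$$\mathcal U=\operatorname{span}\{e_1,e_{m+1},\dots,e_n\}\subset\mathbb R^n,\qquad\dim\mathcal U=d+1.$$

In the constructions we write $\gamma_i=1/s_i$. Thus $\gamma_1\ge\dots\ge\gamma_m$ and $C=\operatorname{diag}(\gamma_i/\tau)$.

### 4.1 Proof of Theorem 1

*Part (a).* Note that $1\le p_-\le m$. Let $\tau$ be the mean of $\gamma_1,\dots,\gamma_{p_-}$, and call these indices group $0$.

We have $n\le p_-+dp_+$, or equivalently $m-p_-\le d(p_+-1)$. The remaining indices can therefore be divided into groups $1,\dots,d$, possibly empty, each of size at most $p_+-1$.

Let $C_j$ be the block of $C$ belonging to group $j$. Then $\operatorname{tr}(C_0-I)=0$. For $j\ge1$ we have $C_j\preceq I$, so we can choose a vector $f_j$, indexed by group $j$, with $\|f_j\|^2=\operatorname{tr}(I-C_j)$. Let column $j$ of $F$ be $f_j$ extended by zeros.

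The matrix $C+FF^T-I$ is now block diagonal, and each block has trace zero. Applying Lemma 3 to each block gives a block diagonal solution $X$ of (10) with nilpotent blocks.

The recursion (11) decouples by groups. The rows of $F$ in group $0$ vanish, so by Lemma 2 this group terminates in $2p_-$ steps. Each other group, together with its coordinate of $\chi$, terminates in at most $2(p_+-1)+1$ steps. Both numbers are at most $\nu$.

Finally, change $\xi$ orthogonally so that $X$ is strictly lower triangular. Then (12) is the splitting (5), with

$$N=\begin{pmatrix}X&0\\F^T&0\end{pmatrix}.$$

*Part (b).* Take (14) with $s=2^{-n}$, and suppose that a member satisfies $M^k=0$. Then $W^k=0$. Since $|\det(I-L^{-1}R)|<2^n$, identity (8) gives

$$1=\tau^m2^{-n}\det(I-L^{-1}R)<\tau^m.$$

In particular, $\tau\ne1$.

By (9), the image $(x',v')=W(x,v)$ satisfies

$$x'\equiv\tau^{-1}Ev,\qquad Ev'\equiv(\tau^{-1}-1)Ev-Rx\pmod{\mathcal U}. \tag{15}$$

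We claim that

$$\ker R^T\cap\mathcal U^\perp=\{0\}. \tag{16}$$

Indeed, a nonzero $\psi$ in this intersection would make $(x,v)\mapsto\psi^TEv$ a left eigenvector of $W$, with eigenvalue $\tau^{-1}-1\ne0$.

Suppose first that $p_-=p_+$. By Lemma 1 and (16),

$$\dim\ker W=\dim\ker R\le d+1.$$

Since $W^k=0$, we get $k(d+1)\ge n+m=2n-d$. Hence

$$k\ge\nu-\frac d{d+1}>\nu-1,$$

as required.

Suppose now that $p_+=p_-+1$. Define

$$\mathcal K_j=\mathcal U+R\,\mathcal U+\dots+R^{j-1}\mathcal U\qquad(j\ge1),$$

$$\mathcal F_i=\{(x,v):x\in\mathcal K_{\lfloor i/2\rfloor},\ Ev\in\mathcal K_{\lceil i/2\rceil}\}\qquad(i\ge2).$$

These spaces increase, and (15) shows that $W\mathcal F_i\subset\mathcal F_{i+1}$.

A linear functional that vanishes on $\mathcal F_2$ has the form $\phi^Tx+\psi^TEv$ with $\phi,\psi\in\mathcal U^\perp$. If it also vanishes on the range of $W$, then (15) gives $R^T\psi=0$. So $\psi=0$ by (16), and then (15) gives $\phi=0$. Therefore

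$$\mathbb R^{n+m}=\mathcal F_2+\operatorname{range}W.$$

Iterating this identity and using $W^k=0$, we find

$$\mathbb R^{n+m}=\mathcal F_2+W\mathcal F_2+\dots+W^{k-1}\mathcal F_2\subset\mathcal F_{k+1}.$$

Thus $\mathcal K_{\lfloor(k+1)/2\rfloor}=\mathbb R^n$. Since $\dim\mathcal K_j\le j(d+1)$, we have $\lfloor(k+1)/2\rfloor\ge p_+$, and so $k\ge2p_+-1=\nu$. $\square$

### 4.2 Proof of Theorem 2

Put $\mu=\operatorname{tr}C/m=\bar\tau/\tau$.

*Attainment.* If $\mu\le1$, choose $F$ with $\|F\|_F^2=m-\operatorname{tr}C$. Lemma 3 gives a nilpotent solution $X$ of (10), so $\rho(M)=0$ by Lemma 2.

If $\mu>1$, take $F=0$. Lemma 3 gives a solution $X$ whose only eigenvalue is $(\mu-1)/2$. The only eigenvalue of $Y$ is then $(\mu-1)/(\mu+1)$. The recursion (11) is block triangular, so

$$\rho(M)=\frac{\mu-1}{\mu+1}=\frac{\bar\tau-\tau}{\bar\tau+\tau}.$$

*Lower bound.* Let $R$ be symmetric. We may assume that $\rho:=\rho(M)<1$. Let $r_1\le\dots\le r_d$ be the eigenvalues of $R_{22}$.

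For real $z$, the matrix $Q(z)$ is symmetric. It is positive definite when $z$ is sufficiently negative, and its $(2,2)$-block is $R_{22}-zI$. By interlacing, the $j$th smallest eigenvalue of $Q(r_j)$ is nonpositive. By continuity, the $j$th smallest eigenvalue of $Q(z)$ vanishes at some $z_j\le r_j$.

If $t$ of the points $z_1,\dots,z_d$ coincide, then $Q$ has nullity at least $t$ there. Lemma 1 therefore shows that $z_1,\dots,z_d$ occur among the eigenvalues of $W$, counted with multiplicity. By (9), the remaining $2m$ eigenvalues have sum

$$\operatorname{tr}W-\sum_{j=1}^dz_j\ \ge\ \operatorname{tr}W-\operatorname{tr}R_{22}=m(\mu-1).$$

Each eigenvalue of $W$ equals $\lambda/(1-\lambda)$ for some $|\lambda|\le\rho$, so its real part is at most $\rho/(1-\rho)$. Hence $2\rho/(1-\rho)\ge\mu-1$, which is equivalent to $\rho\ge(\mu-1)/(\mu+1)$. $\square$

### 4.3 Proof of Theorem 3

*Part (a).* The bound $\nu$ follows from Theorem 1. For the other bound, we average the $\gamma_i$ in groups of size about $\ell$.

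Put $p=\lfloor\ell\rfloor$, so that $\ell/2\le p\le\kappa$, and put $q=\max\{1,\lfloor m/p\rfloor\}$. For $j=1,\dots,q$, let group $j$ consist of the indices congruent to $j$ modulo $q$. Every group has at most $2p$ elements.

Suppose that $q>1$. Then every group has at least $p$ elements. Because the $\gamma_i$ decrease, their group sums $\Sigma_j$ satisfy

$$\Sigma_1\ge\Sigma_j\ge\Sigma_1-\gamma_1,\qquad\Sigma_j\ge p\gamma_m.$$

The ratio of two group sums is thus at most $1+\kappa/p\le2\kappa/p$. The ratio of two group means is at most $\theta^2$, where

$$\theta=2\sqrt{\kappa/p}.$$

This last bound is trivial when $q=1$.

Let $\tau$ be the geometric mean of the largest and smallest group means. The block $C_j$ of $C$ belonging to group $j$ then has mean eigenvalue $\mu_j\in[1/\theta,\theta]$. Also $\gamma_m\le\tau\le\gamma_1$, so all eigenvalues of $C$ lie in $[1/\kappa,\kappa]$.

Take $F=0$, and obtain $X$ by applying Lemma 3 to each $C_j-I$. The corresponding block of $Y$ is a contraction of order at most $2p$. Its only eigenvalue is $\lambda_j=(\mu_j-1)/(\mu_j+1)$, and

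$$1-|\lambda_j|\ge\frac2{1+\theta}\ge\frac1\theta.$$

Lemma 4 gives

$$\|Y^k\|\le4^pe^{-k/(3\theta)}. \tag{17}$$

Since $F=0$, the component $x_2$ vanishes after one step and does not affect the others. The pair $(\xi,w)$ is propagated by

$$\widehat M=\begin{pmatrix}Y^T&(I-Y^T)(I-Y)\\0&Y\end{pmatrix}.$$

For $k\ge1$, (17) yields

$$\|\widehat M^k\|\le\|Y^k\|+4\sum_{j=0}^{k-1}\|Y^j\|\,\|Y^{k-1-j}\|\le5k\,16^pe^{-(k-1)/(3\theta)}.$$

By Lemma 3, $\|X\|\le\sqrt p\,\kappa\le\kappa^{3/2}$. The change of variables $(x_1,v)\mapsto(\xi,w)$ therefore has condition number at most $\kappa(1+\|X\|)^2\le4\kappa^4$. Using $k\le6\theta e^{(k-1)/(6\theta)}$ and $6\theta\le12\sqrt\kappa$, we obtain

$$\|M^k\|\le240\,\kappa^{9/2}\,16^p\,e^{-(k-1)/(6\theta)}\le\exp\left(13\ell-\frac{k-1}{6\theta}\right).$$

The last inequality uses $\ell\ge\max\{1,p,\log\kappa\}$. Thus $\|M^k\|\le e^{-\ell}$ whenever $k\ge1+84\theta\ell$. Since $84\theta\ell\le238\sqrt{\kappa\ell}$, we conclude that $k_\varepsilon(M)\le240\sqrt{\kappa\ell}$.

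*Part (b).* Take (14) with $s=1/\kappa$. Consider a symmetric member for which $k=k_\varepsilon(M)$ is finite, and note that $k\ge1$.

If $(k+1)(d+1)\ge n$, then $\nu\le2(k+1)\le4k$, and we are done. If $k\ge\kappa/8$, we are done because $\ell\le\kappa$. So assume that

$$(k+1)(d+1)<n,\qquad k<\kappa/8.$$

Since $\varepsilon<\frac12$, Lemma 5 gives

$$\tau\ge\frac\kappa{4k}>2. \tag{18}$$

We compare (7) with the following iteration on $\mathbb C^n\times\mathbb C^n$:

$$(I+R)x^+=Rx+u,\qquad u^+=u-\tau x^+. \tag{19}$$

Diagonalizing $R$ splits (19) into $n$ mutually orthogonal two-dimensional iterations. The one belonging to an eigenvalue $r$ of $R$ has characteristic polynomial proportional to

$$\pi(\lambda)=(1+r)\lambda^2+(\tau-1-2r)\lambda+r.$$

Its roots satisfy

$$\frac1{1-\lambda_1}+\frac1{1-\lambda_2}=\frac{\pi'(1)}{\pi(1)}=1+\frac1\tau.$$

For $|\lambda|<1$ we have $\Re\frac1{1-\lambda}\ge\frac1{1+|\lambda|}$. Hence at least one root has modulus at least

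$$\beta=\frac{\tau-1}{\tau+1}.$$

Choose an eigenvector for such a root in each of the $n$ blocks. These eigenvectors are orthogonal. On their $n$-dimensional span, $k$ steps of (19) multiply every norm by at least $\beta^k$.

Now require that $u^0,x^1,\dots,x^k$ be orthogonal to $\mathcal U$. These are $(k+1)(d+1)<n$ linear conditions, so some nonzero initial point in the span satisfies them. Along its trajectory, $u^j$ is orthogonal to $\mathcal U$ for all $j\le k$. Consequently $(x^j,E^Tu^j)$, for $0\le j\le k$, is a trajectory of (7) with the same norms.

A real matrix has the same Euclidean operator norm over $\mathbb R$ and $\mathbb C$. Therefore $e^{-\ell}\ge\|M^k\|\ge\beta^k$. By (18),

$$\ell\le k\log\frac{\tau+1}{\tau-1}\le\frac{4k}\tau\le\frac{16k^2}\kappa.$$

Thus $k\ge\frac14\sqrt{\kappa\ell}$, which finishes the proof. $\square$

## 5 Remarks

The splittings above are built from the spectral decomposition of $S$, which costs at least as much as solving (2). Their role is like that of the ideal preconditioners in [5, 6]. They show that the need for a Schur complement preconditioner established in [7] depends on the hypothesis of an exact block solve. The right part $R$ can do that work instead.

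Symmetry cannot be dropped from Theorem 2. Take $n=2$, $m=1$ and $g=\tau s_1$, and in the coordinates of (7) let

$$R=\frac{g-1}g\begin{pmatrix}g-1&g-1\\1&1\end{pmatrix}.$$

Then $\det Q(z)=-gz^3$, so $M$ is nilpotent. The eigenvalues of $L^{-1}R$ are $0$ and $1-1/g$. For $\frac12<g<1$, this is a terminating member with $\tau<\bar\tau$. For $g<\frac12$, the splitting diverges but (3) still terminates. We leave open the worst-case iteration count of nonsymmetric members in the setting of Theorem 3.

We know of no earlier work that minimizes the rate of (3) over all splittings, or over all symmetric ones. The idea of replacing an extreme eigenvalue by a mean, using a trace bound and a basis with constant diagonal, appears in the acceleration of Gaussian diffusions [11, 12]. There the free parameter is a skew-symmetric drift in a first-order system. Freitas and Lancaster [13] optimize the spectral abscissa of a quadratic pencil over its damping term, whereas the free coefficient in $Q(z)$ is the constant term. The dimension count in the proof of Theorem 3(b) follows the pattern of lower bounds for first-order methods [14].
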